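\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Sup-norm Test of Independence in Infinite Dimensions:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the limit theorem of Bhar and Dhar for their test of independence of two random elements in an infinite dimensional Hilbert space. It is shown by a scaling argument that their measure of association $T$ is zero under independence and infinite otherwise. This strengthens their characterization of independence. It also reduces their limit theorem, for continuous kernels, to a few lines, because the local alternatives in that theorem do not exist. We therefore also give a short proof of a version whose hypotheses can be met. It has the same Gaussian variables in the limit and dispenses with two of the six original conditions, but the local shift appears inside the maximum. An example shows that this correction is necessary.
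\end{abstract}

\section{Introduction}

\subsection{Key Ideas and Literature Review}
Independence of Hilbert space valued random elements $X$ and $Y$ can be assessed through several measures of association, such as distance covariance \citep{Szekely,Lyons} and the Hilbert--Schmidt criterion \citep{Gretton}. \citet{BD}, abbreviated BD below, introduced a measure $T$ built from one dimensional projections of $X$ and $Y$. It is the largest gap between the joint density of two projections and the product of their marginal densities. BD estimate $T$ by kernel methods. Their main result, Theorem 2.2, concerns the discretization of the estimator and its limit law. We know of no proof besides theirs, which runs through their Lemmas 6.2--6.8 and Proposition 3.1.

Two observations shorten the matter. First, a sphere in infinite dimensions is weakly dense in the ball it bounds. As a result, any finite bound on $T$ improves itself to zero. Second, on the scale of the bivariate estimator, the two marginal estimators may be replaced by their means. What remains is one sum of independent vectors with uniformly small terms.

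The tools are classical. Asymptotic normality of kernel density estimators is due to \citet{Parzen} and \citet{Cacoullos}, and our bias and variance calculations follow their pattern. Testing independence with such estimators goes back to \citet{Rosenblatt}. The passage from projections to random elements is the device of \citet{CW}; see \citet[Theorem 5.5]{Janson} for a related criterion in Hilbert spaces. Weak density of the sphere is a textbook fact, and the average over directions in \eqref{ridge} is the back-projection familiar from the Radon transform. The criterion, the statistic, and the limiting means and variances are those of BD.

\subsection{Contributions}
The first contribution is the dichotomy $T\in\{0,\infty\}$ (Theorem \ref{dich}), which contains BD's Theorem 2.1. The second is a proof of their main theorem in its printed form (Theorem \ref{printed}). We make explicit the continuity of the kernels, which their proof also uses and which cannot be simply omitted.

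The distributional half of the printed theorem holds only \emph{vacuously}. The third contribution is therefore a direct proof of the Gaussian limit behind it (Theorem \ref{clt}). This covers the null hypothesis, genuine local alternatives and fixed alternatives. It needs one first order expansion and one use of the central limit theorem. Proposition \ref{grid} is a supplement on the joint behaviour over several directions, which BD's proof does not address.

\subsection{Challenges}
The difficulty lies in finding the right statement. BD's statistic is a maximum over many pairs of directions, whereas their limit law and its proof involve one pair. Moreover, their lemmas centre each term before the maximum is taken, whereas their theorem centres the maximum. Example 1 shows that both distinctions matter. Once the hypothesis on $T$ is restricted so that it can be met, the printed conclusion is false. Thus we do not claim that conclusion in a non-vacuous setting, and we prove the corrected one instead.

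\subsection{Organization of the Article}
Section \ref{meth} gives the definitions, the results and two examples. Section \ref{concl} concludes, and Section \ref{app} contains the proofs. No result of BD is used in them.

\section{Methodology}\label{meth}
Let $\cH$ be a real separable Hilbert space of infinite dimension, with orthonormal basis $(e_i)$, and let $\cH_M$ be the span of $e_1,\dots,e_M$. Let $(X,Y)$ be a random element of $\cH\times\cH$. We write $\Rightarrow$ for convergence in law and $(p\otimes q)(s,t)=p(s)q(t)$.

\subsection{Criterion for Independence}
For a pair $l=(l_1,l_2)$ of unit vectors, put $W_l=(\ip{l_1}{X},\ip{l_2}{Y})$. As in BD, $W_l$ is assumed to have a density $f_l$, with marginals $p_l$ and $q_l$. Define
\[
D_l=f_l-p_l\otimes q_l,\qquad T=\sup_l\|D_l\|_\infty .
\]
Here $\|\cdot\|_\infty$ is the essential supremum. Under (A2) and (A4) below, $D_l$ is continuous in each variable, so by Fubini's theorem this is also the ordinary supremum.

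\begin{theorem}\label{dich}
If $X$ and $Y$ are independent, then $T=0$. Otherwise $T=\infty$.
\end{theorem}

\subsection{Estimation of $T$}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with projections $W_{l,i}$. Given a bandwidth $h=h_n$ and kernels $k,k_1,k_2$, set, for $z=(s,t)$,
\begin{gather*}
\hat p_l(s)=\frac1{nh}\sum_{i=1}^n k_1\Big(\frac{\ip{l_1}{X_i}-s}{h}\Big),\qquad
\hat q_l(t)=\frac1{nh}\sum_{i=1}^n k_2\Big(\frac{\ip{l_2}{Y_i}-t}{h}\Big),\\
\hat f_l(z)=\frac1{nh^2}\sum_{i=1}^n k\Big(\frac{W_{l,i}-z}{h}\Big),\qquad
\hat D_l=\hat f_l-\hat p_l\otimes\hat q_l .
\end{gather*}
BD search over a finite set $\Theta=\Theta_{K,M}$ of unit vectors of $\cH_M$, obtained by giving each spherical angle $K$ equally spaced values. For $M\ge3$ the first coordinate of these vectors is $\cos\theta_1$ with $|\theta_1|<\pi/2$. Hence no two of them are parallel, and $|\Theta|\ge K/2$. With $\Gamma=\{-G+2Gi/L:1\le i\le L\}^2$, the statistics are
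\[
T_n=\max_{l\in\Theta^2}\sup_{z\in\R^2}|\hat D_l(z)|,\qquad
T_n^{G,L}(l)=\max_{z\in\Gamma}|\hat D_l(z)|,\qquad
T_n^{G,L}=\max_{l\in\Theta^2}T_n^{G,L}(l).
\]

\subsection{Asymptotic Properties of $T_n$}
The conditions of BD are as follows. Their further integrability requirements on the kernels follow from those listed.

\medskip
\noindent(A1) $nh^4\to c\in(0,\infty)$.

\noindent(A2) Both first partial derivatives of $f_l$ exist.

\noindent(A3) $\|X\|$, $\|Y\|$ and $f_l$ are bounded.

\noindent(A4) $p_l$ and $q_l$ have bounded first and second derivatives.

\noindent(A5) $k_1$ and $k_2$ are bounded probability densities on $\R$ with finite second moments.

\noindent(A6) $k$ is a bounded probability density on $\R^2$ with finite first moments.
\medskip

Put $r_n=\sqrt n\,h$, so that $r_n\to\infty$ and $r_nh\to\sqrt c$. Let $\mu=\int mk(m)\,dm\in\R^2$ and $\nu_j=\int mk_j(m)\,dm$. Given a density $f$ with marginals $p$ and $q$, let $Z_z$, $z=(s,t)\in\Gamma$, be independent normal variables with means and variances
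\begin{equation}\label{Z}
b(z)=\sqrt c\,\big\{\nabla f(z)\cdot\mu-p'(s)q(t)\nu_1-p(s)q'(t)\nu_2\big\},\qquad
\sigma^2(z)=f(z)\int k^2 .
\end{equation}
The next statement is BD's Theorem 2.2, with a sharper first part.

\begin{theorem}\label{printed}
(i) Let the kernels be bounded and continuous. Then, for every $n$ and every sample,
\[
\lim_{G\to\infty}\lim_{L\to\infty}(T_n-T_n^{G,L})=0 .
\]
In particular, $r_n$ times this quantity tends to $0$ in probability.

(ii) Assume (A1)--(A6) and $T=\lambda/r_n$ for some $\lambda>0$. Then $r_nT_n^{G,L}-\lambda\Rightarrow\max_{z\in\Gamma}|Z_z|$ as $n,K,M\to\infty$, where $f=f_l$ in \eqref{Z}.
\end{theorem}

Part (ii) is true because no distribution satisfies its hypothesis. To obtain a result with content, we bound $D_l$ only in the directions that are used.

\begin{theorem}\label{clt}
Assume (A1), (A5) and (A6), and fix $G$ and $L$.

(i) Let the law of $(X,Y)$ and the non-random pair $l=l^{(n)}$ depend on $n$. Suppose that each coordinate of $W_l$ converges in law, that (A4) holds for $l^{(n)}$ with a bound free of $n$, and that $\|D_l\|_\infty\le\lambda/r_n$ for some $\lambda\ge0$. Then the two limit laws have $C^1$ densities $p$ and $q$. With $f=p\otimes q$ in \eqref{Z} and
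\[
\delta_{n,l}(z)=r_n\int k(m)D_l(z+hm)\,dm\in[-\lambda,\lambda],
\]
we have
\begin{equation}\label{main}
\big(r_n\hat D_l(z)-\delta_{n,l}(z)\big)_{z\in\Gamma}\Rightarrow(Z_z)_{z\in\Gamma}.
\end{equation}
In particular, if $\delta_{n,l}\to\delta$ on $\Gamma$, then $r_nT_n^{G,L}(l)\Rightarrow\max_{z\in\Gamma}|Z_z+\delta(z)|$.

(ii) Let the law and $l$ be fixed. Suppose that (A4) holds and that $f_l$ is bounded and is differentiable at the points of $\Gamma$. Then $r_n(\hat D_l(z)-D_l(z))_{z\in\Gamma}\Rightarrow(Z_z)_{z\in\Gamma}$, with $f=f_l$ in \eqref{Z}.
\end{theorem}

\begin{remark}\rm
Part (i) uses neither (A2) nor (A3). It allows $K$ and $M$ to grow with $n$ at any rate: take for $l^{(n)}$ grid directions converging in norm to a fixed pair, as BD do. If the marginal laws of $X$ and $Y$ are fixed, the assumed convergence in law is then automatic. The case $\lambda=0$ gives BD's null limit $\max|Z_z|$ for that pair. Part (ii) is the joint normality on which their proof rests (their Lemma 6.7). Differentiability is more than (A2) says, but less than the bounded continuous partial derivatives used in their argument.
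\end{remark}

\begin{remark}\rm
By \eqref{main},
\[
r_nT_n^{G,L}(l)-\lambda\ \le\ \max_{z\in\Gamma}|r_n\hat D_l(z)-\delta_{n,l}(z)|\ \Rightarrow\ \max_{z\in\Gamma}|Z_z| .
\]
So BD's limit law is exact when the centring is done inside the maximum. When the maximum itself is centred at $\lambda$, it is an asymptotic upper bound.
\end{remark}

One more estimate extends the result to the whole grid of directions.

\begin{proposition}\label{grid}
Assume (A1), (A5) and (A6), and fix $G$, $L$, $K$ and $M\ge3$. Let the law of $(X,Y)$ depend on $n$, with fixed marginal laws. Suppose that (A4) and $\|D_l\|_\infty\le\lambda/r_n$ hold uniformly over pairs of unit vectors in $\cH_M$. Then \eqref{main} holds jointly over $l\in\Theta^2$, and all the limit variables $Z_{l,z}$ are independent. In particular, if $\delta_{n,l}\to\delta_l$ on $\Gamma$ for each $l$, then
\[
r_nT_n^{G,L}\Rightarrow\max_{l\in\Theta^2,\ z\in\Gamma}|Z_{l,z}+\delta_l(z)| .
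\]
\end{proposition}

\subsubsection{Examples}
The first example shows that our hypotheses can be met and that the corrections are needed. The second concerns continuity of the kernels.

\medskip
\noindent{\bf Example 1:} Under $P_0$, let $\alpha_i,\beta_i$ $(i\ge1)$ be i.i.d.\ with density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Put $X=\sum2^{-i}\alpha_ie_i$ and $Y=\sum2^{-i}\beta_ie_i$. Each projection on a unit vector has an independent summand with a smooth compactly supported density, so (A2)--(A4) hold for each $l$. The first $M$ coordinates have a smooth compactly supported joint density, so (A4) is uniform over unit vectors in $\cH_M$. For such vectors the projections are sums of independent symmetric unimodal variables, hence symmetric unimodal, and they lie in $[-1,1]$. Therefore $p_l(0),q_l(0)\ge1/2$, and the variance of $Z_{l,0}$ is at least $\sigma_0^2=\frac14\int k^2$.

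For $0\le\varepsilon\le1$, let $P_\varepsilon$ have density $1+\varepsilon\alpha_1\beta_1$ with respect to $P_0$. The marginal laws do not change. For directions in $\cH_M$, $D_l$ is $\varepsilon$ times a fixed continuous function of modulus at most $p_l\otimes q_l$, which is not identically zero for $l=(e_1,e_1)$. So for large $n$ we can choose $\varepsilon=\varepsilon_n$ to make $T$, restricted to directions in $\cH_M$, exactly $\lambda/r_n$. Proposition \ref{grid} applies, and the $\delta_{n,l}$ converge.

Take $G=20$ and $L=10$, the values used by BD. The only point of $\Gamma$ in $[-1,1]^2$ is $0$, so
\[
r_nT_n^{G,L}\Rightarrow S:=\max_{l\in\Theta^2}|Z_{l,0}+\delta_l(0)| .
\]
If $\lambda>0$, then $S-\lambda$ is negative with positive probability, so its law is not that of $\max|Z_z|$. The same holds for a single pair $l$. Thus the shift cannot be moved outside the maximum.

Further, for $\lambda\ge0$, $x>0$ and a standard normal variable $N$,
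\[
P(S\le x)\le P(\sigma_0|N|\le x)^{|\Theta|^2}\longrightarrow0\qquad(K\to\infty),
\]
uniformly in $M$. Thus the maximum over all grid directions has no finite limit law as $n,K,M\to\infty$. With $\lambda=0$, this shows that BD's null limit (their Corollary 2.6) is valid for one pair of directions but not for that maximum.

\medskip
\noindent{\bf Example 2:} Let $k_1=k_2$ be the standard normal density, and let $A\subset\R^2$ be a dense $G_\delta$ set of measure zero. Put $k=3$ on $A$ and $k=k_1\otimes k_2$ elsewhere. Then (A5) and (A6) hold. For any $l\in\Theta^2$, Baire's theorem gives a point $z$ with $(W_{l,i}-z)/h\in A$ for all $i$. Hence $T_n\ge2/h^2$. Almost surely, for all integers $G$ and $L$, no argument of $k$ in $T_n^{G,L}$ lies in $A$, and so $T_n^{G,L}\le1/h^2$. Thus both assertions of Theorem \ref{printed}(i) fail for this discontinuous kernel.

\section{Concluding Remarks}\label{concl}
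The criterion $T$ characterizes independence, but in infinite dimensions it cannot measure the strength of dependence. Local alternatives must therefore be specified in another way, for instance through the directions that the statistic uses. For fixed $K$ and $M$, asymptotic critical values and local power follow from Proposition \ref{grid}. We have not studied how to renormalize the maximum over a grid of directions that grows with $n$.

\section{Appendix A: Technical Details}\label{app}

\noindent{\bf Proof of Theorem \ref{dich}:} Independence gives $D_l=0$ for all $l$, so $T=0$. Conversely, suppose only that $T<\infty$. Fix continuous compactly supported functions $\phi,\psi$ on $\R$, and put
\[
\Delta(u,v)=\operatorname{Cov}\big(\phi(\ip uX),\psi(\ip vY)\big).
\]
If $\|u\|=\|v\|=R$, then
\begin{equation}\label{scale}
|\Delta(u,v)|=\Big|\iint\phi(Rs)\psi(Rt)D_{(u/R,\,v/R)}(s,t)\,ds\,dt\Big|\le\frac{T\|\phi\|_1\|\psi\|_1}{R^2}.
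\end{equation}
Now let $u,v$ be arbitrary and $R>\max(\|u\|,\|v\|)$. Choose an orthonormal sequence $(w_j)$ orthogonal to $u$ and $v$. The vectors
\[
u_j=u+\sqrt{R^2-\|u\|^2}\,w_j,\qquad v_j=v+\sqrt{R^2-\|v\|^2}\,w_j
\]
have norm $R$. By Bessel's inequality, $\ip{w_j}X\to0$ and $\ip{w_j}Y\to0$ pointwise. Bounded convergence gives $\Delta(u_j,v_j)\to\Delta(u,v)$, so $\Delta(u,v)$ also obeys the bound in \eqref{scale}. Letting $R\to\infty$ gives $\Delta(u,v)=0$.

Hence $\ip uX$ and $\ip vY$ are independent for all $u,v$, and so
\[
Ee^{i\ip uX+i\ip vY}=Ee^{i\ip uX}\,Ee^{i\ip vY}.
\]
Taking $u,v\in\cH_M$ shows that the orthogonal projections of $X$ and $Y$ on $\cH_M$ are independent. They converge pointwise to $X$ and $Y$ as $M\to\infty$, so $X$ and $Y$ are independent. \done

\noindent{\bf Proof of Theorem \ref{printed}:} (i) Each $\hat D_l$ is bounded and continuous, and $\Gamma$ is a grid in $[-G,G]^2$ of mesh $2G/L$. Hence
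\[
\lim_{L\to\infty}T_n^{G,L}=\max_{l\in\Theta^2}\sup_{z\in[-G,G]^2}|\hat D_l(z)|,
\]
and this increases to $T_n$ as $G\to\infty$.

(ii) By Theorem \ref{dich}, $T$ never equals the finite positive number $\lambda/r_n$. \done

We use the following special case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV}. For each $n$, let $V_{n,1},\dots,V_{n,n}$ be i.i.d.\ centred vectors in $\R^d$. If $|V_{n,1}|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, and $n\operatorname{Cov}(V_{n,1})\to\Sigma$, then $\sum_iV_{n,i}\Rightarrow N(0,\Sigma)$.

\medskip
\noindent{\bf Proof of Theorem \ref{clt}:} Write $f_n,p_n,q_n$ for $f_l,p_l,q_l$, and drop $l$ from the estimators. The letter $C$ denotes constants free of $n$.

A density whose derivative is bounded by $C$ is bounded by $\sqrt C$, as it has integral one. So $p_n$, $p_n'$ and $p_n''$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, $p_n\to p$ and $p_n'\to p'$ locally uniformly, since any subsequential limit of $p_n$ is the continuous density of the limit law. The same holds for $q_n$. Put $g_n=p_n\otimes q_n$ in case (i) and $g_n=f$ in case (ii). In both cases $\|f_n-g_n\|_\infty\to0$ and $\|f_n\|_\infty\le C$.

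\smallskip
\emph{The expansion.} The quotient $\{g_n(z+hm)-g_n(z)\}/h$ is bounded by $C|m|$ and tends to $\nabla f(z)\cdot m$. This follows from the mean value theorem in case (i), and from boundedness and differentiability in case (ii). By dominated convergence,
\[
E\hat f(z)=\int k(m)(f_n-g_n)(z+hm)\,dm+g_n(z)+h\nabla f(z)\cdot\mu+o(h).
\]
In the same way $E\hat p(s)=p_n(s)+hp'(s)\nu_1+o(h)$. Also $\operatorname{Var}\hat p(s)\le\|k_1\|_\infty E\hat p(s)/(nh)=O(h^3)$, so $\hat p(s)=E\hat p(s)+o_P(h)$. The same holds for $\hat q(t)$. Subtract the product of these two expansions from $\hat f(z)$ and use $r_nh\to\sqrt c$. The result is
\begin{equation}\label{expand}
r_n\hat D(z)-d_n(z)=r_n\{\hat f(z)-E\hat f(z)\}+b(z)+o_P(1),
\end{equation}
where $d_n=\delta_{n,l}$ in case (i) and $d_n=r_nD_l$ in case (ii).

\smallskip
\emph{The Gaussian limit.} Let $U_z=(W_l-z)/h$ and $\xi_z=k(U_z)$. The first term on the right of \eqref{expand}, as a vector indexed by $z\in\Gamma$, is a sum of $n$ independent copies of $(\xi_z-E\xi_z)_{z}/r_n$. These are bounded by $C/r_n\to0$, and the sum has covariances $h^{-2}\operatorname{Cov}(\xi_z,\xi_{z'})$.

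The density of $U_z$ at $m$ is $h^2f_n(z+hm)\le Ch^2$. Hence $E\xi_z=O(h^2)$, and
\[
h^{-2}E\xi_z^2=\int k^2(m)f_n(z+hm)\,dm\to\sigma^2(z).
\]
For $z\ne z'$ and any $R>0$, the same density bound gives
\begin{equation}\label{cross}
h^{-2}E\xi_z\xi_{z'}\le C\int_{|m|>R}k(m)\,dm+Ch^{-2}P(|U_z|\le R,\ |U_{z'}|\le R),
\end{equation}
with $C$ free of $R$. The event is empty once $2Rh<|z-z'|$. Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to $0$.

So the covariance matrix tends to $\operatorname{diag}(\sigma^2(z))$. The Lindeberg--Feller theorem and \eqref{expand} give \eqref{main} and part (ii). The claim about the maximum follows by continuous mapping. \done

\noindent{\bf Proof of Proposition \ref{grid}:} Repeat the last proof with the index $(l,z)$ in place of $z$. The only new point is to show that the probability in \eqref{cross} is $o(h^2)$ for indices $(l,z)$ and $(l',z')$ with $l\ne l'$. Write $z=(s,t)$ and $z'=(s',t')$. By symmetry, assume $l_1\neq l_1'$.

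These two vectors span a plane $F\subset\cH_M$. Let $\Pi$ be the orthogonal projection on $F$, and choose $w\in F$ with $\ip{l_1}w=s$ and $\ip{l_1'}w=s'$. Put $V=(\Pi X-w)/h$ and $V'=(\ip{l_2}Y-t)/h$. On the event in \eqref{cross} we have $|V'|\le R$ and $\|V\|\le R'$, where $R'$ is free of $n$.

Let $\rho(x)=1/(1+x^2)-2/(4+x^2)$, so that $\int\rho=0$. For $a>0$, the mean of $a/(a^2+y^2\cos^2\theta)$ over $\theta\in[0,2\pi]$ is $(a^2+y^2)^{-1/2}$. Averaging over unit vectors $u\in F$ therefore gives
\begin{equation}\label{ridge}
\operatorname*{ave}_u\,\rho(\ip uV)=(1+\|V\|^2)^{-1/2}-(4+\|V\|^2)^{-1/2}.
\end{equation}
The right side is positive, and it is bounded away from zero on $\|V\|\le R'$. So it suffices to show that $E[\rho(\ip uV)1_{\{|V'|\le R\}}]=o(h^2)$ uniformly in $u$.

The density of $(\ip uV,V')$ at $m$ is $h^2f_{(u,l_2)}(z_u+hm)$, where $z_u=(\ip uw,t)$. By the hypotheses, for almost every $m$, the value $f_{(u,l_2)}(z_u+hm)$ differs from the product of the marginal densities at $z_u$ by at most $C\min(1,h|m|)+\lambda/r_n$. That product does not depend on $m$, so it contributes nothing, because $\int\rho=0$. Hence
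\[
h^{-2}\big|E[\rho(\ip uV)1_{\{|V'|\le R\}}]\big|\le\int_{|m_2|\le R}|\rho(m_1)|\Big\{C\min(1,h|m|)+\frac{\lambda}{r_n}\Big\}\,dm .
\]
The right side is free of $u$ and tends to $0$ by dominated convergence. \done

\end{document}
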